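# Relaxed iterations of affine Bregman quasi-strictly pseudo-contractive mappings: the sharp step size, and growth exponent 1/4 for p = 2

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Ceng approximate fixed points of Bregman quasi-strictly pseudo-contractive mappings in $p$-uniformly convex and uniformly smooth spaces by a hybrid projection algorithm. We study how far this algorithm can be replaced by iteration of $T_\theta=(1-\theta)I+\theta T$ when $T$ is affine on the whole space and has constant $\kappa\in(0,1)$. For $p=2$, the mapping $T_{1-\kappa}$ is nonexpansive if the space is a Hilbert space. For every $\gamma<1/4$ we construct a 2-uniformly convex and uniformly smooth space and a linear $T$ for which the powers of $T_{1-\kappa}$ grow faster than $n^\gamma$. We also prove the upper bound $O(n^{1/4}\log^{3/2}n)$, so the exponent is sharp. For every $p\ge2$, we find the exact range of $\theta>0$ for which the iterates of $T_\theta$ converge strongly for all such affine mappings. This range does not depend on the space.

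*Keywords:* Fixed point problem, Bregman quasi-strictly pseudo-contractive mapping, relaxation, power-bounded operator, lower bound.

*2020 MSC:* 47J25, 47H09, 47A35, 46B20.

## 1. Introduction

Let $2\le p<\infty$, and let $E_1,E_2$ be real Banach spaces, both $p$-uniformly convex and uniformly smooth. Given closed convex sets $C\subset E_1$ and $Q\subset E_2$, a bounded linear operator $A:E_1\to E_2$ and a mapping $T:C\to C$, consider the problem

$$\text{find } x^*\in Fix(T)\text{ with } Ax^*\in Q. \tag{1.1}$$

For $T=I$ this is the split feasibility problem of Censor and Elfving [4]. The fixed point problem for a Bregman quasi-strictly pseudo-contractive mapping (Definition 2.1) was treated by Ugwunnadi *et al.* [17] and by Wang [18]; see [2] for the quasi-nonexpansive case. For closed mappings of this class, Chen and Ceng [6] solved consistent problems (1.1) by a strongly convergent scheme

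$$x_{n+1}=\Pi_{D_{n+1}\cap C_{n+1}}x_0. \tag{1.2}$$

Here $\Pi$ is the Bregman projection, and $D_{n+1},C_{n+1}$ arise from $D_n,C_n$ by adding one linear inequality each. Thus the number of constraints grows at every step, and the theorem gives no rate.

To see how much can be improved, take $C=E_1=E$ and $Q=E_2$, and put $T_\theta=(1-\theta)I+\theta T$. The simplest alternatives to (1.2) are the Krasnoselskii–Mann iteration

$$x_{n+1}=T_\theta x_n \tag{1.3}$$

and Halpern's iteration [10]

$$u_0=x_0,\qquad u_n=\frac{1}{n+1}x_0+\frac{n}{n+1}T_\theta u_{n-1}. \tag{1.4}$$

Suppose that $E$ is a Hilbert space and $p=2$. The class then consists of the demicontractive mappings of Măruşter [15] and of Hicks and Kubicek [11], and $T_\theta$ is quasi-nonexpansive for $0<\theta\le1-\kappa$. If $T$ is affine, (1.3) converges strongly for $0<\theta<1-\kappa$, and (1.4) satisfies (see [12])

$$\|u_n-Tu_n\|\le\frac{2\|x_0-x^*\|}{\theta(n+1)},\qquad 0<\theta\le1-\kappa,\quad x^*\in Fix(T). \tag{1.5}$$

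These facts rest on the parallelogram law. For nonlinear mappings in the setting of [6], iteration (1.3) can fail for all step sizes in $[0,1]$ (Example 2.4).

In this paper we determine what survives for affine mappings. Our main result is an example with $p=2$ at the step $\theta=1-\kappa$, which is the best step in (1.5). It satisfies all the hypotheses of [6], yet the powers of $T_{1-\kappa}$ grow faster than $n^\gamma$, for any prescribed $\gamma<1/4$ (Theorem 3.1). No exponent above $1/4$ is possible (Theorem 3.2).

For every $p\ge2$, iteration (1.3) converges strongly for all affine mappings of the class exactly when the positive step $\theta$ is smaller than an explicit number $\theta_*(p,\kappa)$ (Theorem 3.3). In that range (1.4) has residual $O(1/n)$. For $p=2$ and $\theta=\theta_*=1-\kappa$, its worst-case exponent drops from $1$ to $3/4$ (Corollary 3.5).

## 2. Preliminaries

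Let $\delta_E$ and $\rho_E$ be the moduli of convexity and smoothness of $E$. The space is $p$-uniformly convex if $\delta_E(t)/t^p$ is bounded away from zero, uniformly smooth if $\rho_E(t)/t\to0$ as $t\to0$, and 2-uniformly smooth if $\rho_E(t)/t^2$ is bounded. The dual of a uniformly convex, 2-uniformly smooth space is uniformly smooth and 2-uniformly convex.

From now on $E\neq\{0\}$ is real, $p$-uniformly convex and uniformly smooth, and $1/p+1/q=1$. The duality mapping $J$ is the derivative of $\|\cdot\|^p/p$, and the Bregman distance is

$$\Delta_p(x,y)=\frac1q\|x\|^p-\langle Jx,y\rangle+\frac1p\|y\|^p.$$

It is jointly continuous, positively homogeneous of degree $p$, and convex as a function of $Jx$.

**Definition 2.1** ([6, 17])**.** We call $T:E\to E$ *Bregman quasi-strictly pseudo-contractive with constant* $\kappa\in[0,1)$ if $Fix(T)\ne\emptyset$ and

$$\Delta_p(Tx,x^*)\le\Delta_p(x,x^*)+\kappa\Delta_p(Tx,x),\qquad x\in E,\ x^*\in Fix(T). \tag{2.1}$$

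We write $\mathcal A_\kappa(E)$ for the set of affine mappings with this property.

For $0<\kappa<1$ put $c=\kappa/(p-1+\kappa)$ and $a=pc\in(0,1)$. Define $R>1$ and $\theta_*\in(0,1)$ by

$$R^{-p}+aR^{-1}=1-a,\qquad \theta_*=\frac{2}{1+R}.$$

If $p=2$, then $R=(1+\kappa)/(1-\kappa)$ and $\theta_*=1-\kappa$. In general, Bernoulli's inequality gives $(1-2c)^p=(1-4c(1-c))^{p/2}\ge1-2a(1-c)$. Hence $R^{-1}\le1-2c$, that is,

$$\theta_*\le\frac{1-2c}{1-c}. \tag{2.2}$$

The letters $M$ and $\delta$ denote positive constants which may change from line to line. They depend only on $p,\kappa$ and, where these occur, on $\theta$ and $r$. The same applies to $O(\cdot)$.

**Lemma 2.2.** *Let $L:E\to E$ be linear and put $g_v(t)=\|v+t(Lv-v)\|^p$.*

(i) *The inequality in (2.1) holds for $T=L$, $x=v$, $x^*=0$ if and only if*
$$g_v(1)-g_v(0)\le c\,g_v'(1). \tag{2.3}$$

(ii) *The linear part of every $T\in\mathcal A_\kappa(E)$ satisfies (2.3) for all $v$.*

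(iii) *If (2.3) holds for all $v$, then $\|L\|\le R$. Moreover, for $\varepsilon>0$ and $w=\varepsilon/(c+\varepsilon)$,*
$$\|Lv\|^p\le w\|v\|^p+(1-w)\|Lv+\varepsilon(Lv-v)\|^p. \tag{2.4}$$

*Proof.* Part (i) follows from $p\Delta_p(x,0)=(p-1)\|x\|^p$ and $p\Delta_p(Lv,v)=g_v(0)-g_v(1)+g_v'(1)$. For (ii), put $x=x^*+tv$ in (2.1), divide by $t^p$ and let $t\to\infty$.

Since $g_v'(1)=p\langle JLv,Lv-v\rangle$, inequality (2.3) gives $(1-a)\|Lv\|^p-a\|Lv\|^{p-1}\le1$ for $\|v\|=1$. Thus $\|L\|\le R$. Finally, (2.4) follows from $g_v'(1)\le(g_v(1+\varepsilon)-g_v(1))/\varepsilon$. □

In particular, every $T\in\mathcal A_\kappa(E)$ is continuous, so it is closed in the sense of [6].

**Example 2.3.** The mapping $T=-RI$ gives equality in (2.3), so $T\in\mathcal A_\kappa(E)$. Here $T_\theta=(1-2\theta/\theta_*)I$. For $\theta\ge\theta_*$, iteration (1.3) diverges from every $x_0\neq0$.

**Example 2.4.** Let $p=4$, let $E=\mathbb R\times\mathbb C$ be Euclidean, and let $x^*=(3,0)$. For $x=(t,y)$ put
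$$h(x)=\Delta_4(x,x^*)=\tfrac34\|x\|^4-3t\|x\|^2+\tfrac{81}4.$$
On the plane $t=1$, the minimum $h_0=69/4$ of $h$ is attained where $|y|=1$. Let $G=\{(1,y):1/2\le|y|\le1\}$, and let $Ux=(1,e^{i\pi/4}y/|y|)$ for $y\ne0$. Define
$$\chi(x)=\max\{0,1-4\operatorname{dist}(x,G)\}\min\{1,h(x)/h_0\},$$
$$Tx=J^{-1}\big(\chi(x)JUx+(1-\chi(x))Jx^*\big).$$
Since $\chi=0$ for $|y|\le1/4$, this defines a continuous mapping on $E$.

We have $h(Tx)\le\chi(x)h_0\le h(x)$, and the last inequality is strict outside $G\cup\{x^*\}$. On $G$ we have $T=U$ and $\|x-Tx\|\ge1/\sqrt2$. Hence $Fix(T)=\{x^*\}$, and (2.1) holds with $\kappa=0$. However, the segment $[x,Tx]$ lies in $G$ for every $x\in G$. Thus (1.3) never leaves $G$, even with variable steps in $[0,1]$.

The next lemma controls the geometry of our main example. Fix $r\ge2$ and put $r'=r/(r-1)$. Call a seminorm on a real vector space *admissible* if, for all $x,y$,
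$$\Big(\frac{\|x+y\|^r+\|x-y\|^r}{2}\Big)^{1/r}\le\min\Big\{\big(\|x\|^{r'}+\|y\|^{r'}\big)^{1/r'},\ \big(\|x\|^2+(r-1)\|y\|^2\big)^{1/2}\Big\}.$$
The absolute value on $\mathbb R$ is admissible, by the inequalities of Clarkson [7] and Bonami [3].

**Lemma 2.5.** *Admissibility is preserved by composition with linear maps, by pointwise limits, and by finite or countable $\ell_t$-sums with $2\le t\le r$. An admissible norm is uniformly convex and 2-uniformly smooth.*

*Proof.* Compositions and limits are immediate. For sums, Minkowski's inequality moves the mean over the two signs inside the $\ell_t$-norm, since $t\le r$. Apply admissibility in each coordinate, and then Minkowski's inequality again, using $r'\le2\le t$.

For unit vectors, the first bound gives $\|x+y\|^r+\|x-y\|^r\le2^r$, which implies uniform convexity. The second bound gives $\rho(t)\le(r-1)t^2/2$. □

For the rest of this section, $L$ satisfies (2.3) for all $v$, and $S=(1-\theta_*)I+\theta_*L$. We complexify $E$ with the norm
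$$\|u+iv\|^p=\frac1{2\pi}\int_0^{2\pi}\|u\cos t-v\sin t\|^p\,dt.$$
Real operators keep their norms, and (2.4) persists by integration.

**Lemma 2.6.** *The spectrum of $S$ lies in the closed unit disc, and $\|(\zeta-S)^{-1}\|\le M/(|\zeta|-1)$ for $1<|\zeta|\le2$.*

*Proof.* Put $\Psi(\lambda)=(1-a)|\lambda|^p+a|\lambda|^{p-2}\operatorname{Re}\lambda$. Then $\Psi(t\lambda)\ge t^{p-1}\Psi(\lambda)$ for $t\ge1$.

Suppose that $\Psi(\lambda)>1$, so that $|\lambda|>1$. Let $\|v\|=1$, $y=Lv$ and $\sigma=\|y/\lambda-v\|$. Then
$$\|y+\varepsilon(y-v)\|\le|1+\varepsilon(1-1/\lambda)|\,\|y\|+\varepsilon\sigma.$$
Insert this in (2.4), subtract $(1-w)\|y\|^p$, divide by $w$ and let $\varepsilon\to0$. This gives $\Psi(\lambda)\|y/\lambda\|^p\le1+R^{p-1}\sigma$. Since $\|y/\lambda\|^p\ge1-p\sigma$, we obtain
$$\|Lv-\lambda v\|\ge\sigma\ge\frac{\Psi(\lambda)-1}{p\Psi(\lambda)+R^{p-1}}. \tag{2.5}$$
So the ray $\{t\lambda:t\ge1\}$ contains no approximate eigenvalue of $L$, and hence no boundary point of its spectrum. It therefore lies in the resolvent set.

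Next, we claim that $\Psi(\lambda)\le1$ implies $|1-\theta_*+\theta_*\lambda|\le1$. This is clear if $|\lambda|\le1$. Otherwise $u=|\lambda|^2\in[1,R^2]$, and
$$|1-\theta_*+\theta_*\lambda|^2\le(1-\theta_*)^2+2\theta_*(1-\theta_*)\frac{u^{1-p/2}-(1-a)u}{a}+\theta_*^2u.$$
The right side is convex in $u$ and equals $1$ at $u=1$ and at $u=R^2$. This proves the claim.

Now let $\zeta=1-\theta_*+\theta_*\lambda$ with $|\zeta|>1$. By the claim, $\Psi(\lambda)>1$, so $\lambda=t\lambda_0$ with $t>1$ and $\Psi(\lambda_0)=1$. Then $|\zeta|-1\le R(t-1)\le R(\Psi(\lambda)-1)$, and (2.5) completes the proof. □

We shall need to divide by $L$, which need not be invertible. For $0<\varepsilon\le1$, regard
$$\lambda=1+(\zeta-1)/\theta_*,\qquad \mu=\lambda+\varepsilon(\lambda-1)$$
as polynomials in $\zeta$, so that $\lambda(S)=L$. If $h$ is a polynomial divided by a power of $\lambda$, let $h_+$ be its polynomial part and put
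$$\Phi(h)=\|h_+(S)\|,\qquad [h]_t=\frac1{2\pi}\int_0^{2\pi}|h(e^{t+i\omega})|\,d\omega.$$
Define $t_0>0$ by $e^{-t_0}=1-\theta_*/2$. Then $|\lambda|\ge1/2$ for $|\zeta|\ge e^{-t_0}$.

**Lemma 2.7.** *For such $h$, with $w=\varepsilon/(c+\varepsilon)$,*
$$\Phi(h)\le Mt^{-1}[h]_t,\qquad 0<t\le1/2, \tag{2.6}$$
$$\Phi(h)\le\big(w\Phi(h/\lambda)^p+(1-w)\Phi(\mu h/\lambda)^p\big)^{1/p}+M[h]_{-t},\qquad0\le t\le t_0. \tag{2.7}$$

*Proof.* The function $h-h_+$ is holomorphic for $|\zeta|>1-\theta_*$ and vanishes at infinity. Hence
$$h_+(S)=\frac1{2\pi i}\oint_{|\zeta|=e^t}h(\zeta)(\zeta-S)^{-1}\,d\zeta,$$
and Lemma 2.6 gives (2.6).

Let $f=h/\lambda$, and let $b$ be the coefficient of $\zeta^{-1}$ in its expansion at infinity. Then $|b|\le2[h]_{-t}$ and
$$h_+=\lambda f_++b/\theta_*,\qquad(\mu f)_+=\mu f_++(1+\varepsilon)b/\theta_*.$$
Applying (2.4) to the vectors $f_+(S)v$ with $\|v\|=1$ gives (2.7). □

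## 3. Main results

We first construct the example. We then prove the matching upper bound and the convergence theorem for smaller steps.

**Theorem 3.1.** *Let $p=2$, $0<\kappa<1$ and $0<\gamma<1/4$. There are a separable, 2-uniformly convex and uniformly smooth real Banach space $E$ and a linear $T\in\mathcal A_\kappa(E)$ with $Fix(T)=\{0\}$ such that*
$$\lim_{n\to\infty}n^{-\gamma}\|T_{1-\kappa}^n\|=\infty.$$
*In particular, $\sup_{n\ge1} n^{-\gamma}\|T_{1-\kappa}^nx_0\|=\infty$ for some $x_0\in E$.*

*Proof.* Fix $r>12$ with $1/4-3/r>\gamma$. For each large $n$ we build a space on which the $n$-th power is large, and then we take a direct sum. Put
$$\varepsilon=n^{-2},\qquad\alpha=\varepsilon/c<1/2,\qquad\vartheta=1-\kappa+\varepsilon\kappa,\qquad\beta=\frac{\varepsilon}{\kappa\vartheta}.$$
Since $\alpha-\varepsilon=\varepsilon/\kappa$, expansion shows that every real quadratic form $B$ satisfies
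$$B(x+(1-\varepsilon)y)-\alpha B(x)-(1-\alpha)B(x+y)=\beta\big(B(x+\vartheta y)-B(x)\big). \tag{3.1}$$

Let $H$ be the complex space $L^2[\pi/3,2\pi/3]$ with normalized measure, viewed as a real Hilbert space. In this proof we use the following functions of $\omega\in[\pi/3,2\pi/3]$:
$$z=\frac{e^{i\omega}-1}{\vartheta},\quad\lambda=1+z,\quad\nu=1+(1-\varepsilon)z,\quad k_0=\frac{\sqrt\alpha}{\bar\nu},\quad k_1=\frac{\sqrt{1-\alpha}\,\bar\lambda}{\bar\nu}.$$
Since $|1+\vartheta z|=1$, identity (3.1) gives
$$|\nu|^2=\alpha+(1-\alpha)|\lambda|^2=1+(1-\alpha)(1-\varepsilon)\kappa|z|^2. \tag{3.2}$$
Consequently,
$$|k_0|^2+|k_1|^2=1,\qquad\sqrt\alpha\,k_0+\sqrt{1-\alpha}\,\lambda k_1=\nu. \tag{3.3}$$

*Step 1: the norm.* Let $\varphi(\psi)$ be the mean of $\psi(\omega)e^{-in\omega}$ over the interval. Define an increasing sequence of seminorms on $H$ by $N_0=0$ and
$$N_{j+1}(\psi)^r=|\varphi(\psi)|^r+\big(N_j(k_0\psi)^2+N_j(k_1\psi)^2\big)^{r/2}. \tag{3.4}$$
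To bound them, consider
$$B(\psi)=\beta^{-1}\sum_{j\ge1}|\varphi(e^{ij\omega}\bar\nu\psi)|^2.$$
This quadratic form is bounded on $H$ by Bessel's inequality. Taking $x=\psi/\bar\nu$ and $y=\bar zx$ in (3.1), we get
$$B(\psi)-B(k_0\psi)-B(k_1\psi)=\beta\big(B(e^{-i\omega}x)-B(x)\big)=|\varphi(\psi)|^2.$$
As $r\ge2$, induction gives $N_j^2\le B$. Thus $N=\lim_jN_j$ is a continuous seminorm, and
$$\|\psi\|_n^2=N(\psi)^2+n^{-1}\|\psi\|_H^2$$
defines an equivalent norm on $H$. Call the resulting space $Y_n$. Its norm is admissible by Lemma 2.5. By (3.3) and (3.4),
$$\|k_0\psi\|_n^2+\|k_1\psi\|_n^2\le\|\psi\|_n^2,\qquad|\varphi(\psi)|\le\|\psi\|_n. \tag{3.5}$$

*Step 2: the operator.* Let $L_n$ be the adjoint, on $Y_n^*$, of multiplication by $\lambda$. Multiplication by $\lambda-1$ is invertible, so $Fix(L_n)=\{0\}$. For $v\in Y_n^*$ and $\psi\in Y_n$, (3.3) gives
$$\langle\varepsilon v+(1-\varepsilon)L_nv,\psi\rangle=\langle v,\nu\psi\rangle=\sqrt\alpha\,\langle v,k_0\psi\rangle+\sqrt{1-\alpha}\,\langle L_nv,k_1\psi\rangle.$$
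By (3.5) and the Cauchy–Schwarz inequality, $g_v(1-\varepsilon)\le\alpha g_v(0)+(1-\alpha)g_v(1)$. Convexity now yields
$$g_v'(1)\ge\frac{g_v(1)-g_v(1-\varepsilon)}{\varepsilon}\ge\frac{g_v(1)-g_v(0)}{c}.$$
So $L_n$ satisfies (2.3).

*Step 3: products of the multipliers.* Let $\psi=k_0^lk_1^m$ with integers $l,m\ge0$, and put $t=l+\varepsilon m$. We claim that
$$|\varphi(\psi)|\le M\max\{n,t\}^{-1/4}\|\psi\|_H. \tag{3.6}$$
Write $\rho=|\psi|$ and $\rho_*=\max\rho$. The first two derivatives of $\log\nu$ are $O(1)$, and those of $\log(\lambda/\nu)=\log(1+\varepsilon z/\nu)$ are $O(\varepsilon)$. Hence $\psi=e^G$ with $|G'|+|G''|\le M_0t$, where $M_0\ge1$ depends only on $\kappa$.

First suppose that $t\le n/(2M_0)$. Then $|G'-in|\ge n/2$. Writing $e^{G-in\omega}=(e^{G-in\omega})'/(G'-in)$ and integrating by parts, we get $|\varphi(\psi)|\le M\rho_*/n$. Also $\rho\ge\rho_*/2$ on an interval of length $1/n$, so $\rho_*\le M\sqrt n\,\|\psi\|_H$. This proves (3.6) in this case.

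Now suppose that $t>n/(2M_0)$. We use the variable $u=|\nu|^{-2}$. By (3.2), it ranges over a subinterval of $[u_0,1]$ for some $u_0>0$ depending only on $\kappa$, and $\delta\le|du/d\omega|\le M$. The function
$$F(u)=\log\rho^2=l\log(\alpha u)+m\log(1-\alpha u)$$
is concave, with $F''\le-l$ and $F'\le l/u_0-\varepsilon m$. If $l\ge u_0t/4$, then $F''\le-u_0t/4$. Otherwise $F'\le-t/2$. In either case,
$$F(u)\le F(u_*)-\delta t(u-u_*)^2,$$
where $u_*$ maximizes $F$ on the interval. Therefore $\int\rho\,du\le Mt^{-1/2}\rho_*$.

Concavity also gives $\rho((u+u_*)/2)^2\ge\rho_*\rho(u)$, and hence $\rho_*\int\rho\,du\le2\int\rho^2\,du$. Combining the two estimates,
$$\Big(\int\rho\,du\Big)^2\le Mt^{-1/2}\int\rho^2\,du.$$
This proves (3.6).

*Step 4: growth.* Put $e_j=M\max\{n,\varepsilon j\}^{-1/4}$, with $M$ as in (3.6). We have $\|k_0\psi\|_H^2+\|k_1\psi\|_H^2=\|\psi\|_H^2$. Induction on $d$ in (3.4) therefore gives
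$$N_d(k_0^lk_1^m)^r\le\|k_0^lk_1^m\|_H^r\sum_{j\ge l+m}e_j^r\qquad\text{for all }l,m\ge0.$$
Since $\sum_{j\ge0}e_j^r\le Mn^{3-r/4}$, the constant function $1$ satisfies $\|1\|_n\le Mn^{3/r-1/4}$.

Let $s=\kappa+(1-\kappa)\lambda=e^{i\omega}-\varepsilon\kappa z$. Then $s^ne^{-in\omega}=1+O(1/n)$, so $\|s^n\|_n\ge|\varphi(s^n)|\ge1/2$ for large $n$. Thus multiplication by $s^n$ has norm at least $\delta n^{1/4-3/r}$ on $Y_n$. Passing to the adjoint,
$$\|(\kappa I+(1-\kappa)L_n)^n\|\ge\delta n^{1/4-3/r}. \tag{3.7}$$

Finally, let $E$ be the $\ell_2$-sum of the spaces $Y_n^*$ over all large $n$. It is the dual of a separable space with an admissible norm. So it is separable, 2-uniformly convex and uniformly smooth. Since $\|L_n\|\le R$, the operator $T=\bigoplus_nL_n$ is bounded, and $Fix(T)=\{0\}$.

The duality mapping of $E$ acts coordinatewise, so (2.3) can be summed over $n$. By Lemma 2.2(i), $T\in\mathcal A_\kappa(E)$. Now (3.7) gives the first assertion, and the uniform boundedness principle gives the second. □

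**Theorem 3.2.** *Let $p=2$ and $0<\kappa<1$, and let $E$ be 2-uniformly convex and uniformly smooth. For $T\in\mathcal A_\kappa(E)$, $x^*\in Fix(T)$ and $x_0\in E$,*
$$\|T_{1-\kappa}^nx_0-x^*\|\le Mn^{1/4}(\log n)^{3/2}\|x_0-x^*\|,\qquad n\ge2,$$
*where $M$ depends only on $\kappa$.*

*Proof.* Let $L$ be the linear part of $T$, and use the notation of Lemmas 2.6 and 2.7. We must estimate $\|S^n\|=\Phi(\zeta^n)$. Since $\|S\|\le R$, we may assume that $n$ is large. Take $\varepsilon=1/n$ and put
$$K_0=\frac{\sqrt w}{\lambda},\qquad K_1=\frac{\sqrt{1-w}\,\mu}{\lambda},\qquad\Psi_\varepsilon=\Psi(\lambda)-c\varepsilon|\lambda-1|^2.$$
Direct computation gives
$$\Psi(\lambda)=\frac{|\zeta|^2-\kappa^2}{1-\kappa^2},\qquad b:=1-|K_1|^2=\frac{w\Psi_\varepsilon}{|\lambda|^2}. \tag{3.8}$$

We work on circles $|\zeta|=e^t$ with $|t|\le n^{-1/2}$. On these circles $|K_1|\le1-\delta/n$ and $\log\Psi_\varepsilon=2t/(1-\kappa^2)+O(1/n)$. Hence
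$$|\zeta|^n\Psi_\varepsilon^{-l/2}\le M\exp\Big(t\Big(n-\frac{l}{1-\kappa^2}\Big)\Big),\qquad0\le l\le n. \tag{3.9}$$
For $j\ge0$ put $G_j=K_0K_1^j$. Then
$$|G_j|^2=\Psi_\varepsilon^{-1}b(1-b)^j,\qquad\sum_{j\ge0}|G_j|^2=\Psi_\varepsilon^{-1}. \tag{3.10}$$

Apply (2.7) successively to $h,K_1h,K_1^2h,\dots$. By (2.6), $\Phi(K_1^jh)\to0$, and the error terms are dominated by a geometric series. We obtain
$$\Phi(h)\le\Big(\sum_{j\ge0}\Phi(G_jh)^2\Big)^{1/2}+Mn[h]_{-1/\sqrt n}. \tag{3.11}$$

Choose
$$k=\big\lfloor(1-\kappa^2)(n-2\sqrt n\log n)\big\rfloor,\qquad d=n-\frac{k}{1-\kappa^2},$$
so that $2\sqrt n\log n\le d\le3\sqrt n\log n$. Define
$$\Sigma_l^2=\sum_{j_1,\dots,j_l\ge0}\Phi(G_{j_1}\cdots G_{j_l}\zeta^n)^2,\qquad\Sigma_0=\|S^n\|.$$
Apply (3.11) to each term, and use the inequalities of Minkowski and Cauchy–Schwarz together with (3.10) and (3.9). For $l<k$ this gives
$$\Sigma_l\le\Sigma_{l+1}+Mn\max_{|\zeta|=e^{-1/\sqrt n}}|\zeta|^n\Psi_\varepsilon^{-l/2}\le\Sigma_{l+1}+\frac Mn.$$
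Thus $\|S^n\|\le\Sigma_k+M$.

To estimate $\Sigma_k$, take $t=1/d$, $\zeta=e^{t+i\omega}$ and $\zeta'=e^{t+i\omega'}$. A prime denotes evaluation at $\zeta'$. By (3.10) and the arithmetic–geometric mean inequality,
$$\sqrt{\Psi_\varepsilon\Psi_\varepsilon'}\sum_j|G_j||G_j'|=\frac{\sqrt{bb'}}{1-\sqrt{(1-b)(1-b')}}\le\frac{2\sqrt{bb'}}{b+b'}.$$
By (3.8), $\Psi_\varepsilon/\Psi_\varepsilon'=1+O(1/n)$. Also $(1-\kappa)^2|\lambda|^2=e^{2t}+\kappa^2-2\kappa e^t\cos\omega$. Therefore
$$\frac{2\sqrt{bb'}}{b+b'}\le\Big(1+\frac Mn\Big)\frac{2|\lambda||\lambda'|}{|\lambda|^2+|\lambda'|^2}\le\exp\Big(\frac Mn-\delta(\cos\omega-\cos\omega')^2\Big).$$
Now apply (2.6) to each term of $\Sigma_k^2$, write its square as a double integral, and use (3.9) and $\delta n\le k\le n$:
$$\Sigma_k^2\le Md^2\iint e^{2nt}\Big(\sum_j|G_j||G_j'|\Big)^kd\omega\,d\omega'\le Md^2\iint e^{-\delta n(\cos\omega-\cos\omega')^2}d\omega\,d\omega'.$$

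Put $u=(\omega+\omega')/2$ and $v=(\omega-\omega')/2$, so that $\cos\omega-\cos\omega'=-2\sin u\sin v$. The integral in $v$ is at most $M\min\{1,(\sqrt n\,|\sin u|)^{-1}\}$. Hence the double integral is at most $Mn^{-1/2}\log n$, and $\Sigma_k^2\le Mn^{1/2}\log^3n$. □

Any reduction of the step removes the growth altogether.

**Theorem 3.3.** *Let $p\ge2$, $0<\kappa<1$ and $\theta>0$, and let $E\ne\{0\}$ be $p$-uniformly convex and uniformly smooth. Iteration (1.3) converges strongly to a fixed point for every $T\in\mathcal A_\kappa(E)$ and every $x_0\in E$ if and only if $\theta<\theta_*$. In that case, for $x^*\in Fix(T)$,*
$$\|x_n-x^*\|\le M\|x_0-x^*\|,\qquad\|x_n-Tx_n\|\le\frac{M\|x_0-x^*\|}{\sqrt{n+1}},$$
*where $M$ depends only on $p,\kappa,\theta$.*

*Proof.* Necessity is Example 2.3. Let $\theta<\theta_*$, let $L$ be the linear part of $T$, and put $L_\theta=(1-\theta)I+\theta L$. We shall prove that, for large $n$,
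$$\|L_\theta^n\|\le\max_{0\le j\le(1-\delta)n}\|L_\theta^j\|+Mn^{-1/2}. \tag{3.12}$$
Put $\tau=\theta/\theta_*$ and $s=1-\tau+\tau\zeta=1-\theta+\theta\lambda$. Then $s(S)=L_\theta$ and
$$|s|^2=1-\tau+\tau|\zeta|^2-\tau(1-\tau)|\zeta-1|^2. \tag{3.13}$$

*Step 1: cumulants.* Near $\zeta=1$ use the variable $\ell=\log s$. For $F$ holomorphic there with $F(1)=1$, let $\mathbf k(F)$ be the vector of the first three derivatives of $\log F$ with respect to $\ell$ at $0$. If $F=\mathbb E s^X$ for a bounded integer-valued random variable $X$, these are the first three cumulants of $X$.

Put $\mathbf g=(1-w)\mathbf k(\mu)-\mathbf k(\lambda)\in\mathbb R^3$. From the expansion $\log(1+t(e^\ell-1))=t\ell+t(1-t)\ell^2/2+\cdots$ we find
$$\mathbf g_1=-\frac{w(1-c)}{\theta}<0,\qquad\mathbf g_2=\frac{w}{\theta^2}\big(1-2c-c\varepsilon-\theta(1-c)\big).$$
By (2.2), we can fix $\varepsilon\in(0,1]$ with $\mathbf g_2>0$. Fix also an integer $K$ with $K\mathbf g_2>1/4$.

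We claim that there are an integer $D$ and a bounded neighbourhood $\mathcal U$ of $K\mathbf g$ such that each point of $\mathcal U$ is the cumulant vector of a distribution on $\{-D,\dots,D\}$. Moments and cumulants determine each other continuously. So it suffices to show that the moment vector corresponding to $K\mathbf g$ is interior to the convex hull of $\{(j,j^2,j^3):j\in\mathbb Z\}$, for it is then interior to the hull of finitely many of these points.

If this fails, separation gives a nonconstant polynomial of degree at most three which is nonnegative on $\mathbb Z$ and whose mean, computed from this moment vector, is nonpositive. A nonconstant polynomial of degree at most three that is nonnegative on $\mathbb Z$ is a positive multiple of $(x-x_1)^2-y$ with $y\le1/4$. Its mean is positive, because the variance $K\mathbf g_2$ exceeds $1/4$. This contradiction proves the claim. We shrink $\mathcal U$ so that its first coordinates are at most $K\mathbf g_1/2$.

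*Step 2: a random multiplier.* Put $k=\lfloor\eta n\rfloor$ and $m=Kk$. The number $\eta\in(0,1/(2D))$ is chosen small in terms of the constants fixed so far. Let $N$ be binomial with parameters $m$ and $1-w$, and put $h_N=s^n\lambda^{-m}\mu^N$.

On $|\zeta|=e^{-t_0}$ we have $|s|\le1-\tau+\tau e^{-t_0}<1$. So, for small $\eta$, all the functions $s^n\lambda^{-j}\mu^l$ with $0\le l\le j\le m$ are $O(e^{-\delta n})$ on this circle. Applying (2.7) and Minkowski's inequality $m$ times, we get
$$\|L_\theta^n\|\le\big(\mathbb E\,\Phi(h_N)^p\big)^{1/p}+Me^{-\delta n}. \tag{3.14}$$

Call a value of $N$ *good* if $k^{-1}\mathbf k(\lambda^{-m}\mu^N)\in\mathcal U$. This vector equals $K\big((N/m)\mathbf k(\mu)-\mathbf k(\lambda)\big)$. By Hoeffding's inequality, $N$ is good except with probability $O(e^{-\delta n})$.

For each good $N$, take independent copies $X_1,\dots,X_k$ of a random variable on $\{-D,\dots,D\}$ with this cumulant vector. Define the polynomial
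$$\tilde h_N=\mathbb E\,s^{\,n+X_1+\dots+X_k}.$$
By construction, $\mathbf k(\tilde h_N)=\mathbf k(h_N)$.

*Step 3: comparison on $|\zeta|=e^{1/n}$.* By (3.13), $|s|\le\exp(M/n-\delta|\zeta-1|^2)$ on this circle. In a fixed neighbourhood of $1$, the logarithms of $h_N$ and, for good $N$, of $\tilde h_N$ have the form
$$(n+b_N)\ell+O(k|\ell|^2),\qquad b_N\in\mathbb R,\quad|b_N|\le Mk.$$
For good $N$ they differ by $O(k|\ell|^4)$. The neighbourhood and these constants do not depend on $\eta$. Outside the neighbourhood, $|s|$ is bounded by a constant smaller than $1$, while $|h_N|\le M^m|s|^n$ and $|\tilde h_N|\le|s|^{n-kD}$.

Take $\eta$ small and use $|e^u-e^v|\le|u-v|\max\{|e^u|,|e^v|\}$. On the whole circle we then have
$$|h_N|\le Me^{-\delta n|\zeta-1|^2}\quad\text{for all }N,$$
$$|h_N-\tilde h_N|\le Mn|\zeta-1|^4e^{-\delta n|\zeta-1|^2}\quad\text{for good }N.$$
The last bound has mean $O(n^{-3/2})$ over the circle. So (2.6) gives $\Phi(h_N-\tilde h_N)\le Mn^{-1/2}$ for good $N$. It also gives $\Phi(h_N)\le Mn$ for all $N$, and $\|L_\theta^j\|\le Mn$ for $j\le2n$.

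For good $N$ we have $\Phi(\tilde h_N)\le\mathbb E\|L_\theta^{\,n+X_1+\dots+X_k}\|$ and $\mathbb EX_1\le K\mathbf g_1/2<0$. By Hoeffding's inequality, the exponent is at most $(1-\delta)n$ except with exponentially small probability. Substituting these estimates in (3.14) proves (3.12).

*Step 4: conclusion.* Iterate (3.12) until the index falls below a fixed bound. The indices decrease at least geometrically, so the errors have a bounded sum. Since $\|L_\theta\|\le R$, we obtain $\sup_n\|L_\theta^n\|\le M$.

The rest is a classical argument (compare [9]). Put $\theta'=(\theta+\theta_*)/2$. Then $L_{\theta'}$ is also power-bounded, and $L_\theta^n=\sum_jb_jL_{\theta'}^j$, where $(b_j)$ is the binomial distribution with parameters $n$ and $\theta/\theta'$. By unimodality,
$$\theta'\|L_\theta^n(I-L)\|\le M\sum_j|b_j-b_{j-1}|=2M\max_jb_j=O\big((n+1)^{-1/2}\big).$$
As $x_n-x^*=L_\theta^n(x_0-x^*)$, both estimates of the theorem follow.

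Finally, the mean ergodic theorem for power-bounded operators on reflexive spaces [13] gives $E=\ker(I-L)\oplus\overline{\operatorname{ran}}(I-L)$. The powers $L_\theta^n$ fix the first summand and tend strongly to zero on the second. Hence $x_n$ converges to a point of $x^*+\ker(I-L)=Fix(T)$. □

*Remark 3.4.* We comment on related work and on the scope of the results.

- The space and mapping in Theorem 3.1 satisfy the hypotheses of [6, Theorem 3.1], so (1.2) converges for them. What fails is the Hilbert space reduction of [11, 15] to a quasi-nonexpansive mapping at $\theta=1-\kappa$.
- Lemma 2.6 is the Kreiss resolvent condition. By itself it permits growth of order $n$, and its iterated version permits growth of order $\sqrt n$ [14]; see [5, 8] for later work. Neither condition yields the exponent $1/4$. The passage from the $n$-th power to a window of length about $\sqrt n$ also occurs in [8].
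- The concentration of the products $k_0^lk_1^m$ is the mechanism familiar from repeated nondemolition measurements [1]. Norms built by alternating two exponents, as in (3.4), have been used for other counterexamples; see [16].
- Theorem 3.3 concerns (1.1) with $C=E_1$ and $Q=E_2$. When $T$ has several fixed points, we do not claim that the limit is the Bregman projection of $x_0$. We have not determined whether the logarithm in Theorem 3.2 is needed, nor the growth at $\theta=\theta_*$ for $p>2$.

The theorems give the following rates for Halpern's iteration.

**Corollary 3.5.** *Let $0<\kappa<1$, let $E$ be $p$-uniformly convex and uniformly smooth, let $T\in\mathcal A_\kappa(E)$, and let $\{u_n\}$ be generated by (1.4).*

(i) *If $0<\theta<\theta_*$, then $\|u_n-Tu_n\|\le Mn^{-1}\operatorname{dist}(x_0,Fix(T))$ for $n\ge1$.*

(ii) *If $p=2$ and $\theta=1-\kappa$, then $\|u_n-Tu_n\|\le Mn^{-3/4}(\log n)^{3/2}\operatorname{dist}(x_0,Fix(T))$ for $n\ge2$.*

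(iii) *For $p=2$, $\theta=1-\kappa$ and each $\sigma>3/4$, there are such $E$, $T$ and $x_0$ with $\sup_nn^\sigma\|u_n-Tu_n\|=\infty$.*

*Proof.* Let $x^*\in Fix(T)$ and $v=x_0-x^*$. By induction, $u_n-x^*=(n+1)^{-1}\sum_{j=0}^nL_\theta^jv$. Hence
$$u_n-Tu_n=\frac{v-L_\theta^{n+1}v}{\theta(n+1)}.$$
Parts (i) and (ii) follow from Theorems 3.3 and 3.2. Part (iii) follows from Theorem 3.1 with $\gamma>1-\sigma$. □

They also show how much of the Hilbert space reduction can be recovered by renorming.

**Corollary 3.6.** *Let $p=2$ and $0<\kappa<1$. If $E$ is 2-uniformly convex and uniformly smooth, $T\in\mathcal A_\kappa(E)$ and $0<\theta<1-\kappa$, then $T_\theta$ is nonexpansive for some equivalent norm. There are such $E$ and $T$ for which $T_{1-\kappa}$ is not quasi-nonexpansive for any equivalent norm.*

*Proof.* For the first assertion use the norm $\sup_{n\ge0}\|L_\theta^nv\|$, which is equivalent to the given one by Theorem 3.3. For the second, Theorem 3.1 gives an unbounded orbit, whereas a quasi-nonexpansive mapping has bounded orbits. □
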